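# Blind Model Averaging Is Mean Estimation: Short Proofs of Convergence and Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind model averaging (BlindAvg), users train independently and their finished models are averaged once. Kirschte, Meiser, Ardalan, and Mohammadi showed that, for sufficiently regularized hinge-loss support vector machines (SVMs), the average approaches the central optimum at rate $O(1/M)$ in the number $M$ of local iterations. Their proof uses the representer theorem, the dual optimality conditions of the SVM, and a convergence theorem for stochastic subgradient descent.

We give a short proof that needs none of these tools. After one step, every local run stays in a ball on which the hinge loss is linear. The iterates are therefore weighted sample means, and the rate is the variance of a mean. The proof gives an explicit regularization threshold and explicit constants. We also prove the second result of that work, the sensitivity bound for softmax regression, in a few lines and with a smaller constant.

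## I. Introduction

BlindAvg [1] is a form of private distributed learning in which each user sends one message. Each of $w$ users runs a learner on a local dataset and adds noise to the resulting model. Secure summation then releases the average. Two facts make this useful: the noiseless average should be close to a centrally trained model, and one data point should have little influence on a local model.

Kirschte et al. [1] establish the first fact for hinge-loss SVMs. This convergence theorem is their main result. They establish the second for softmax regression trained by stochastic gradient descent (SoftmaxReg-SGD).

**Our Work.** We derive both theorems directly from the update rules. Section V treats convergence and Section VI treats sensitivity. The complete proofs are in Appendices A and B. They use no lemma of [1] and no external convergence or stability theorem.

## II. Problem Statements & Contributions

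### A. Why Does BlindAvg Converge?

The convergence theorem [1, Theorem 15] concerns users with equally many data points who train by projected subgradient descent with weighted averaging (HingeSVM-SGDWA). It asserts that, for some regularization parameter $\Lambda$, the expected central objective of the averaged model exceeds its infimum by $O(1/M)$.

The original proof writes the local and central optima in dual form and compares their support vectors. It argues that the dual coefficients agree for large $\Lambda$, and then imports the rate from Lacoste-Julien, Schmidt, and Bach [2].

**Problem Statement 1.** Can the theorem be proved without duality and without a general analysis of subgradient descent?

**Our Contribution 1.** Theorem 1 does so, and answers two further questions.

- **(C1.1)** *How much regularization is enough?* Any $\Lambda>\max\{c^2/2,\;c/(2R)\}$, where $c$ bounds the inputs and $R$ is the projection radius. The threshold does not depend on how the data is divided among the users.
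- **(C1.2)** *Where does the rate come from?* The central optimum is the mean of the vectors $yx/(2\Lambda)$, and the algorithm estimates this mean by sampling.

### B. Why Is SoftmaxReg Insensitive to One Data Point?

The sensitivity theorem [1, Theorem 6] gives the bound $2(\Lambda R+\sqrt2c)/(\Lambda n)$ for $n$ data points. Its proof verifies the hypotheses of a lemma of Wu et al. [3]. Smoothness is verified by an entrywise Hessian estimate and a long Karush–Kuhn–Tucker (KKT) analysis.

**Problem Statement 2.** Is there a short, direct proof?

**Our Contribution 2.** Theorem 2 gives the smaller bound $2\sqrt2c/(\Lambda n)$. The Hessian analysis reduces to the fact that a variance is at most a second moment. The lemma of [3] is replaced by one telescoping sum.

## III. Preliminaries

We keep the notation of [1]. User $i$ holds a dataset $D^{(i)}$ of $n$ points $(x,y)$. The combined dataset, counted with multiplicity, is $\mho$, and $\operatorname{avg}$ denotes the mean over the $w$ users. All inputs satisfy $\|x\|\le c$, which holds for some $c$ on any finite dataset. The intercept is a constant coordinate of $x$. Norms are Euclidean, and Frobenius for matrices. We write $\Pi_{\mathcal F}$ for the Euclidean projection onto a closed convex set $\mathcal F$.

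### A. HingeSVM-SGDWA

For labels $y\in\{-1,1\}$, the objective and the central optimality gap are

$$
\mathcal J(f,D)=\frac1{|D|}\sum_{(x,y)\in D}\max\{0,\,1-y\langle f,x\rangle\}+\Lambda\|f\|^2,
\qquad
\Delta(f)=\mathcal J(f,\mho)-\inf_{f'}\mathcal J(f',\mho).
$$

The learner is the method of [2], applied with strong convexity constant $2\Lambda$. Let $\mathcal F$ be any closed convex set containing the ball of radius $R>0$ about the origin. The case $R=\infty$ means no projection.

Each user starts from an arbitrary fixed $f_0$, which may differ between users. In step $m\ge1$, the user draws $(x_m,y_m)$ uniformly from the local dataset, independently of all other draws, and sets

$$
f_m=\Pi_{\mathcal F}\Big(f_{m-1}-\frac{1}{\Lambda(m+1)}\big(2\Lambda f_{m-1}-\theta_my_mx_m\big)\Big).\tag{1}
$$

Here $\theta_m=1$ if $y_m\langle f_{m-1},x_m\rangle<1$, and $\theta_m=0$ if this quantity exceeds $1$. At equality, any fixed rule selects $\theta_m\in[0,1]$. The user outputs

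$$
\hat f_M=\frac{2}{(M+1)(M+2)}\sum_{m=0}^M(m+1)f_m.\tag{2}
$$

### B. SoftmaxReg-SGD

For labels $y\in\{1,\dots,K\}$ and models $f\in\mathbb R^{(p+1)\times K}$, the loss on one point is

$$
\ell(f;x,y)=\log\sum_{k=1}^K\exp\big((f^\top x)_k\big)-(f^\top x)_y.
$$

For this learner, [1] uses the regularizer $\frac\Lambda2\|f\|^2$ and the parameters

$$
\beta=\sqrt{(p+1)K\Lambda^2+\tfrac12(\Lambda+c^2)^2},
\qquad
\tau_m=\frac1{\max\{\beta,\Lambda m\}}.
$$

With $\mathcal F$ the ball of radius $R$, the update is

$$
f_m=\Pi_{\mathcal F}\big((1-\tau_m\Lambda)f_{m-1}-\tau_m\nabla\ell(f_{m-1};x_{j_m},y_{j_m})\big),\tag{3}
$$

and the output is $f_M$. As in [3], training consists of whole epochs: each block of $n$ steps visits every index once. Neither $f_0$ nor the order $(j_m)$ depends on the data. Section VII explains why the projection and epoch conventions are needed.

The *sensitivity* is the largest distance between the outputs on two datasets that differ in one point, when both runs use the same start and order.

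## IV. Related Work

Apart from [1], we know of no proof of the convergence theorem. Table I compares the arguments. Our ingredients have the predecessors listed below it.

**Table I: Tools used by the proofs.**

| Task | Kirschte et al. [1] | This work |
|---|---|---|
| Identify the SVM optimum | Representer theorem, dual optimality conditions | Completing a square |
| Relate local and central models | Comparison of support vectors | Linearity of the mean |
| Obtain the rate $O(1/M)$ | Convergence theorem of [2] | Variance of a weighted mean |
| Bound the softmax Hessian | Frobenius norm, KKT analysis | Variance $\le$ second moment |
| Bound the sensitivity | Lemma 8 of [3] | A telescoping sum |

**Strongly Regularized SVMs.** The closest earlier result is due to van Rooyen, Menon, and Williamson [4, Proposition 7]. They show that a strongly regularized SVM has the same minimizer as the linear "unhinged" loss, namely a scaled mean of the vectors $yx$. Their threshold is $\Lambda\ge c^2/2$ in our normalization. Step 1 of our proof rederives their observation in the form we need.

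One could shorten [1] by combining [4] with [2] and then transferring the local rates to the central objective. That route still contains the whole convergence analysis of [2]. Our simplification is to use the linearity of the loss along the entire training trajectory, which makes that analysis unnecessary.

**Explicit Iterates and One-shot Averaging.** Writing SVM iterates as weighted sums of margin violators is familiar from Pegasos [5]. An induction bounding their norm appears in [2, Appendix A]. Woodworth et al. [6, Theorem 1] use the fact that averaging across machines commutes with linear updates on quadratic objectives.

**Sensitivity.** Coupling two SGD runs through contractive updates is the method of Hardt, Recht, and Singer [7], applied to privacy in [3]. We follow it. For exact minimizers, sensitivity bounds without a model radius go back to Chaudhuri, Monteleoni, and Sarwate [8]. Hamm, Cao, and Belkin [9, Appendix B] give one for softmax regression that is independent of $K$. The two derivative estimates we prove are also known: see [10] for the gradient and [11] for a sharper Hessian bound.

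## V. Our Contribution 1: Convergence as Mean Estimation

The following quantitative statement implies [1, Theorem 15].

**Theorem 1 (Convergence of BlindAvg).** *Let all users hold equally many data points and run HingeSVM-SGDWA with $\Lambda>\max\{c^2/2,\;c/(2R)\}$. Then, for all starting points and all $M\ge1$,*

$$
\mathbb E\Big[\mathcal J\big(\operatorname{avg}(\hat f_M),\mho\big)-\inf_f\mathcal J(f,\mho)\Big]
\;\le\;\frac{4c^2}{\Lambda M}+\frac{2\Delta(\operatorname{avg}(f_0))}{M^2}
\;\in\;O(1/M).
$$

The proof is in Appendix A. Its idea is that (1) moves the model a fraction $2/(m+1)$ of the way towards $\theta_my_mx_m/(2\Lambda)$. These targets lie in a ball so small that no model in it reaches margin $1$ on any data point. The first step lands in that ball, and no later step leaves it. From then on $\theta_m=1$, and the algorithm computes a running mean.

Appendix C adapts the proof to mini-batches, unequal data sizes, and training in epochs. It also improves the leading term to $c^2/(\Lambda wM)$.

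## VI. Our Contribution 2: A Direct Sensitivity Bound for SoftmaxReg

**Theorem 2 (Sensitivity of SoftmaxReg-SGD).** *For every $\Lambda>0$, the sensitivity of SoftmaxReg-SGD is at most*

$$
\frac{2\sqrt2\,c}{\Lambda n}\;\le\;\frac{2(\Lambda R+\sqrt2\,c)}{\Lambda n}.
$$

The proof is in Appendix B. Every step contracts the distance between the two runs, and the replaced point perturbs it once per epoch. The term $\Lambda R$ disappears because the regularizer is the same in both runs.

We do not need the inequality that [1, Lemma 31] obtains from the KKT conditions, but it too has a one-line proof. For a probability vector $\pi$ and $C\ge0$, the AM–GM inequality gives $(1-\pi_k)(C+\pi_k)\le(C+1)^2/4$, and hence $\sum_k\pi_k(1-\pi_k)(C+\pi_k)\le(C+1)^2/4$.

## VII. Limitations & Discussion

**Strong Regularization.** Like the original theorem, Theorem 1 concerns the model before noise is added. Both proofs work in the regime where all points lie inside the margin. There the SVM is a mean classifier, so convergence does not by itself imply good accuracy.

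The constant in the threshold $c^2/2$ cannot be lowered in general. Take three users with one point each, all with $x=1$, and labels $1,1,-1$. For $\Lambda<1/2$, the local optima are $1,1,-1$. At their average $1/3$, the central objective has derivative $(2\Lambda-1)/3\ne0$.

**Conventions for SoftmaxReg-SGD.** The pseudocode in [1] does not state that $n$ divides $M$, and it prints the step labeled as a projection as $f\mapsto Rf/\|f\|$. We use whole epochs and Euclidean projection, which is the setting of the result of [3] that the original proof invokes. The bound of [1] can fail if either convention is dropped.

To see this, let $K=2$, $c=1$, $R=3$, and $f_0=0$. Let all inputs equal one unit vector $x$, and flip the label of the first visited point. Both runs stay on the line spanned by $x(e_1-e_2)^\top$, and their first steps have opposite signs.

- If $M=1$, the outputs have a positive distance that does not depend on $n$.
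- If every iterate is rescaled to norm $R$, no later step changes its sign. Indeed, $\beta\ge\Lambda+\frac12$ gives $(1-\tau_m\Lambda)R\ge\frac32\tau_m>\sqrt2\,\tau_m$, while the loss gradient has norm at most $\sqrt2$. The outputs are at distance $6$ for every $n$.

In both cases the claimed bound tends to $0$ as $n$ grows.

## Appendix: Proofs

### A. Proof of Theorem 1 (Convergence of BlindAvg)

Let $B$ be the closed ball of radius $r=c/(2\Lambda)$ about the origin. To each data point associate $z=yx/(2\Lambda)\in B$, and let $f^*\in B$ be the mean of these vectors over $\mho$. By the choice of $\Lambda$, we have $B\subseteq\mathcal F$ and

$$
y\langle f,x\rangle\le rc<1\qquad\text{for all }f\in B\text{ and }(x,y)\in\mho.\tag{4}
$$

**Step 1: On $B$, the gap is a squared distance.** Since $\max\{0,a\}\ge a$, every $f$ satisfies

$$
\mathcal J(f,\mho)\ge1-2\Lambda\langle f,f^*\rangle+\Lambda\|f\|^2=1-\Lambda\|f^*\|^2+\Lambda\|f-f^*\|^2.
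$$

By (4), equality holds on $B$. Thus $f^*$ is the global minimizer, and

$$
\Delta(f)=\Lambda\|f-f^*\|^2\qquad\text{for }f\in B.\tag{5}
$$

**Step 2: The iterates are weighted means.** The update (1) reads

$$
f_m=\Pi_{\mathcal F}\Big(\frac{m-1}{m+1}\,f_{m-1}+\frac2{m+1}\,\theta_mz_m\Big).
$$

Hence $f_1=\theta_1z_1\in B$, whatever $f_0$ is. By convexity of $B$, all later iterates lie in $B$, and the projection never acts. By (4), $\theta_m=1$ for $m\ge2$. Multiplying the update by $m(m+1)$ and telescoping gives, for $m\ge1$,

$$
f_m=\sum_{t=1}^mq_t\,\theta_tz_t,\qquad q_t=\frac{2t}{m(m+1)}.
$$

The weights sum to $1$, so $\sum_tq_t^2\le\max_tq_t=2/(m+1)$.

**Step 3: The rate is a variance.** Put $g_m=\operatorname{avg}(f_m)$ and $u_t=\operatorname{avg}(\theta_tz_t)-f^*$. For $m\ge1$ we have $g_m\in B$ and $g_m-f^*=\sum_tq_tu_t$.

Each $u_t$ has norm at most $2r$ and depends only on the draws of step $t$, so the $u_t$ are independent. For $t\ge2$ we have $\mathbb Eu_t=0$, because the local datasets have equal sizes. Every cross term $\mathbb E\langle u_t,u_{t'}\rangle$ with $t\ne t'$ therefore vanishes, and (5) gives

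$$
\mathbb E\,\Delta(g_m)=\Lambda\sum_{t=1}^mq_t^2\,\mathbb E\|u_t\|^2\le\frac{8\Lambda r^2}{m+1}=\frac{2c^2}{\Lambda(m+1)}.\tag{6}
$$

Finally, (2) and the convexity of $\Delta$ yield

$$
\mathbb E\,\Delta\big(\operatorname{avg}(\hat f_M)\big)
\le\frac{2}{(M+1)(M+2)}\sum_{m=0}^M(m+1)\,\mathbb E\,\Delta(g_m)
\le\frac2{M^2}\Big(\Delta(g_0)+\frac{2c^2M}{\Lambda}\Big).\tag{7}
$$

This is the claimed bound. ∎

### B. Proof of Theorem 2 (Sensitivity of SoftmaxReg-SGD)

**Step 1: Derivatives.** Let $\pi$ be the softmax probability vector of $f^\top x$, and let $e_y$ be the $y$-th unit vector. Then $\nabla\ell=x(\pi-e_y)^\top$. Since $\|\pi-e_y\|^2=\|\pi\|^2-2\pi_y+1\le2$, we have $\|\nabla\ell\|\le\sqrt2c$.

The second derivative of $\ell$ in a direction $V$, with $v=V^\top x$, is the variance

$$
\sum_k\pi_kv_k^2-\Big(\sum_k\pi_kv_k\Big)^2.
$$

It lies between $0$ and $\|v\|^2\le c^2\|V\|^2$. So the Hessian of $\ell$ has its eigenvalues in $[0,c^2]$.

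**Step 2: Contraction.** The map $f\mapsto(1-\tau_m\Lambda)f-\tau_m\nabla\ell(f;x,y)$ has a symmetric Jacobian with eigenvalues in

$$
[\,1-\tau_m\Lambda-\tau_mc^2,\;1-\tau_m\Lambda\,].
$$

From $\beta^2\ge\Lambda^2+\frac12(\Lambda+c^2)^2\ge(\Lambda+c^2/2)^2$ we get $\tau_m(2\Lambda+c^2)\le2$. All these eigenvalues thus have absolute value at most $1-\tau_m\Lambda$, and the map is $(1-\tau_m\Lambda)$-Lipschitz.

**Step 3: Telescoping.** Run (3) on two datasets that differ only at index $j$. Let $d_m$ be the distance between the $m$-th iterates, so $d_0=0$. Projection does not increase distances, and replacing a data point changes $\nabla\ell$ by at most $2\sqrt2c$. Hence

$$
d_m\le(1-\tau_m\Lambda)\,d_{m-1}+2\sqrt2c\,\tau_m\,\mathbf 1[j_m=j].
$$

Put $h_m=\max\{\beta,\Lambda m\}$ for $m\ge0$. Multiplying by $h_m=1/\tau_m$ and using $h_m-\Lambda\le h_{m-1}$ gives

$$
h_md_m\le h_{m-1}d_{m-1}+2\sqrt2c\,\mathbf 1[j_m=j].
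$$

The index $j$ is visited $M/n$ times. Summing over $m$ yields $\Lambda Md_M\le h_Md_M\le2\sqrt2c\,M/n$, that is, $d_M\le2\sqrt2c/(\Lambda n)$. ∎

If the last epoch is incomplete, the same sum gives $d_M\le2\sqrt2c\,\lceil M/n\rceil/\max\{\beta,\Lambda M\}$.

### C. Variants of Theorem 1

These remarks use the notation of Appendix A and are not needed for either theorem.

**Batches.** Suppose each step averages the subgradient over a fresh uniform mini-batch or over the whole local dataset. Replace $\theta_tz_t$ by its batch mean. The proof is otherwise unchanged.

**Unequal Data Sizes.** Equal sizes were used only to obtain $\mathbb Eu_t=0$. This holds for arbitrary sizes if $\operatorname{avg}$ gives user $i$ the weight $|D^{(i)}|/|\mho|$.

**Many Users.** With equal sizes and $t\ge2$, the vector $u_t$ is the mean of $w$ independent centered vectors, each of variance at most $r^2$. So $\mathbb E\|u_t\|^2\le r^2/w$, and the identity in (6) gives

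$$
(m+1)\,\mathbb E\,\Delta(g_m)\le\Lambda r^2\Big(\frac{16}{m^2(m+1)}+\frac2w\Big).
$$

Since $\sum_{m\ge1}\frac1{m^2(m+1)}\le1$, the first inequality of (7) yields

$$
\mathbb E\,\Delta\big(\operatorname{avg}(\hat f_M)\big)\le\frac{c^2}{\Lambda wM}+\frac{2\Delta(g_0)+8c^2/\Lambda}{M^2}.
$$

**Training in Epochs.** Suppose each user visits its $n$ points once per epoch, in any order. Steps 1 and 2 still apply. The $u_t$ sum to zero over each full epoch, apart from one error of norm at most $r$ caused by $\theta_1$. So the partial sums $S_k=\sum_{t\le k}u_t$ satisfy $\|S_k\|\le2nr$.

The identity $\sum_{t\le m}tu_t=mS_m-\sum_{k<m}S_k$ then gives $\|g_m-f^*\|\le8nr/(m+1)$. Together with $\|g_m-f^*\|\le2r$, this shows $\Delta(g_m)\le4nc^2/(\Lambda(m+1))$. Theorem 1 therefore holds for every such order, with leading term $8nc^2/(\Lambda M)$.
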